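# MINIMAX ERROR OF KRONECKER PRODUCT COVARIANCE ESTIMATION WHEN THE MISSES DEPEND ON THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ zero-mean Gaussian vectors of dimension $d=d_1d_2$ whose covariance matrix is a sum of $r$ Kronecker products and has spectral norm at most one. Each variable is missing with probability at most $\epsilon$, through an unknown mechanism that may depend on all the values. We show that the minimax square error is of order $\min\{d,\ r(d_1^2+d_2^2)/n+\epsilon^2d\}$, with no logarithmic factors. The estimator attaining it is not computationally efficient. The main step is a dimension-free lower bound on how often two coupled Gaussian vectors must disagree. For well-conditioned covariance matrices, this bound determines up to a constant factor which pairs can be made indistinguishable by misses. We also construct an example, valid when one factor dimension is at least $\epsilon^{-1}\log(4/\epsilon)$, in which estimators based on pairs of variables have limiting error at least of order $\epsilon d/\log(4/\epsilon)$. These include generalized permuted rank-penalized least squares.

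***Index Terms*** — covariance matrices, Kronecker product, not missing at random, minimax lower bounds, couplings

## 1. INTRODUCTION

A measurement is often lost because of its value, as when a sensor saturates. Such data are not missing at random (NMR), and the mechanism responsible is rarely known. The frequency with which each variable is missing, on the other hand, can always be counted. It is natural to ask what accuracy these frequencies alone can guarantee.

For covariance matrices that are sums of $r$ Kronecker products (KPs), permuted rank-penalized least squares (PRLS) has square error (SE) of order $r(d_1^2+d_2^2)/n$, up to a logarithmic term [18]. Dimension-free refinements are given in [17]. Zamanighomi, Wang and Giannakis [21] extend PRLS to incomplete data by averaging each product of two variables over the samples in which both are present. They state the same rate for all miss mechanisms, including NMR. Their unbiasedness calculation treats the miss positions as fixed, however, so it applies when those positions are independent of the data. It leaves open what can be achieved otherwise.

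Existing results on value-dependent misses do not settle this question. Coordinatewise adversaries are studied for mean estimation in [12], where the link with couplings appears, and for regression in [10]. Covariance matrices are estimated under known self-censoring in [2], and under contamination with all-or-nothing or boundedly many patterns in [19]. General patterns in that contamination model are treated in [6] for means and regression. Cellwise outliers at random positions are considered in [13, 16]. The pairwise rank estimators of [13] have entrywise bias $O(\epsilon)$, which sums to $O(\epsilon^2d^2)$ in SE.

In this paper, we determine the minimax SE under arbitrary misses. No estimator attains the rate stated in [21] in this generality. The necessary and sufficient correction is an additive term of order $\epsilon^2d$, and we show that pairwise averaging cannot reach it. The analysis rests on the inequality
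$$\|\Sigma-\Sigma'\|_F^2\le C\sum_{i=1}^d\mathbb P(x_i\ne y_i)^2, \tag{1}$$
which we prove for every coupling of $x\sim N(0,\Sigma)$ and $y\sim N(0,\Sigma')$ with $\Sigma,\Sigma'\preceq I$.

When one of the two laws is a product measure, Marton's transportation inequality bounds the smallest value of this sum from above by the relative entropy [14], [4, Ch. 8]. Thus (1) reverses her inequality for well-conditioned centered Gaussians. It is also a coordinatewise counterpart of the total variation estimate in [9]. To our knowledge, (1) and the resulting SE bound are new even without KP structure.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products. The $i$th row of a matrix $M$ is $M_i$, and $M_{UU}$ is its principal submatrix on $U$. Expectation under $N(0,\Sigma)$ is $E_\Sigma$. The largest change in a function $f$ caused by altering only coordinate $i$ is $\operatorname{osc}_i(f)$. The letters $c,C$ denote positive absolute constants that may vary from line to line.

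## 2. SYSTEM MODEL

Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma_0)$ vectors in $\mathbb R^d$. We observe $\Gamma_t$ and
$$z_t=\Gamma_tx_t,\qquad 1\le t\le n,$$
where the diagonal 0–1 matrix $\Gamma_t$ has zeros at the misses. Take $d=d_1d_2$ with $d_1\ge d_2$, and $1\le r\le d_2^2$. We assume that $\Sigma_0$ belongs to
$$\mathcal K_r=\Big\{\Sigma=\sum_{k=1}^rA_k\otimes B_k:\ A_k\in\mathbb R^{d_1\times d_1},\ B_k\in\mathbb R^{d_2\times d_2},\ 0\preceq\Sigma\preceq I\Big\}.$$
Any known bound on $\|\Sigma_0\|$ reduces to this case by scaling. Put
$$D=r(d_1^2+d_2^2),\qquad W(i,j)=\frac1n\sum_{t=1}^n\Gamma_t(i,i)\Gamma_t(j,j).$$
The generalized PRLS of [21] divides $\frac1n\sum_tz_tz_t^T$ entrywise by $W$. It then rearranges the entries so that KPs become rank-one $d_1^2\times d_2^2$ matrices, and soft-thresholds the singular values.

A *mechanism* is any conditional law of $\Gamma_t$ given $x_t$, applied independently for each $t$. We call $\Sigma$ and $\Sigma'$ *confusable at rates* $\epsilon_1,\dots,\epsilon_d$ if each can be paired with a mechanism so that variable $i$ is missing with probability at most $\epsilon_i$ and the two laws of $(\Gamma_t,z_t)$ coincide. This holds exactly when there is a coupling of $x\sim N(0,\Sigma)$ and $y\sim N(0,\Sigma')$ whose coordinates satisfy
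$$\mathbb P(x_i\ne y_i)\le\epsilon_i,\qquad 1\le i\le d. \tag{2}$$
Indeed, given a coupling, erase the coordinates on which the vectors differ. Conversely, draw the common observation first, and then draw $x$ and $y$ from their conditional laws.

## 3. COUPLING BOUND

In this section, we determine which covariance matrices are confusable. Both halves of the SE bound in Section 4 will come from this analysis.

**Theorem 1.** *Let $0\preceq\Sigma,\Sigma'\preceq I$ and $\Delta=\Sigma'-\Sigma$.*

*(a) If $\Sigma$ and $\Sigma'$ are confusable at rates $\epsilon_1,\dots,\epsilon_d$, then*
$$\|\Delta_{UU}\|_F^2\le C\sum_{i\in U}\epsilon_i^2\quad\text{for all }U\subseteq\{1,\dots,d\}.$$

*(b) Suppose also that $\Sigma,\Sigma'\succeq\kappa^{-1}I$. Then they are confusable at these rates whenever*
$$\|\Delta_{UU}\|_F^2\le\kappa^{-2}\sum_{i\in U}\epsilon_i^2\quad\text{for all }U\subseteq\{1,\dots,d\}.$$

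Part (a) with $\epsilon_i\log(e/\epsilon_i)$ in place of $\epsilon_i$ follows from Gaussian tails and the identity $\Delta=E[(y-x)y^T]+E[x(y-x)^T]$. The sharp form requires a substitute for the statistic $x^T\Delta x$ on which each coordinate has bounded influence. The next lemma provides one.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. For $\Sigma,\Sigma',\Delta$ as in Theorem 1, some bounded differentiable $f:\mathbb R^d\to\mathbb R$ satisfies*

*(i) $\operatorname{osc}_i(f)\le\|\Delta_i\|$ and $|\partial_if|\le\|\Delta_i\|$ for all $i$;*

*(ii) $E_{\Sigma'}f-E_\Sigma f\ge c_0\|\Delta\|_F^2$;*

*(iii) $|E_Sf-E_{S'}f|\le\|\Delta\|_F\|S-S'\|_F$ whenever $0\preceq S,S'\preceq I$.*

We build $f$ as a nested soft maximum over a binary tree, with one level for each positive eigenvalue of $\Delta$. Such recursions are familiar from nested logit models [15] and the generalized random energy model [8]. Adjusting offsets to prescribe the leaf probabilities is the share inversion of [1]. Here the temperature of each level is proportional to its eigenvalue, which lets us treat all eigenvalue scales together.

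*Proof of Lemma 1.* We use three standard facts about $x\sim N(0,\Omega)$ with $I\preceq\Omega\preceq2I$. All functions to which they are applied are bounded and have bounded derivatives.

- **(G1)** If $\Omega$ moves with velocity $\dot\Omega$, then $Ef$ has derivative $\frac12\langle\dot\Omega,E\nabla^2f\rangle$.
- **(G2)** A vector field $V$ satisfies $\|E\nabla V\|_F^2\le E\|V\|^2$. This is Bessel's inequality, since $E\nabla V=E[V\xi^T]\Omega^{-1/2}$ with $\xi=\Omega^{-1/2}x$.
- **(G3)** A law $Q$ with positive density $q$ relative to $N(0,\Omega)$ satisfies $E_Q\log q\le E_Q\|\nabla\log q\|^2$. This is the Gaussian logarithmic Sobolev inequality [4, Ch. 5].

*Step 1: the tree.* Assume $\Delta\ne0$, and write $\Delta=H-H'$ with $H,H'\succeq0$ and $HH'=0$. Exchanging $\Sigma,\Sigma'$ and negating $f$ if necessary, we may assume that $h:=\|H\|_F\ge\|H'\|_F$. Let
$$H=\sum_{k=1}^m\lambda_kv_kv_k^T,\qquad\lambda_1\ge\dots\ge\lambda_m>0,$$
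with orthonormal $v_k$. Put $h_i=\|H_i\|$. Since $H^2\preceq\Delta^2$, we have $h_i\le\|\Delta_i\|$.

Set $K=1200$. For $s\in\{\pm1\}^m$, let $w(s)=\sum_k\lambda_ks_kv_k$, so that $\|w(s)\|=h$. Let $u_i(s)$ be $w_i(s)$ clipped to $[-Kh_i,Kh_i]$. Fix a twice continuously differentiable function $\tau$ that is the identity on $[-K,K]$ and satisfies
$$|\tau|\le2K,\qquad0\le\tau'\le1,\qquad|\tau''|\le2/K.$$
Given offsets $p=(p_s)$, attach to each leaf $s$ the function
$$F_s(x)=\sum_iu_i(s)\tau(x_i)+p_s.$$
For a sign string $a$ of length $k-1$, define recursively
$$F_a=2\lambda_k\log\big(e^{F_{a+}/(2\lambda_k)}+e^{F_{a-}/(2\lambda_k)}\big). \tag{3}$$
Let $f_p=F_\emptyset$. The operation (3) is monotone and commutes with adding a common constant, so it preserves bounds on oscillations and partial derivatives. Hence
$$\operatorname{osc}_i(f_p)\le4K^2h_i,\qquad|\partial_if_p|\le Kh_i. \tag{4}$$

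Given $x$, draw a random leaf $s$ by descending from the root with probabilities
$$\mathbb P(s_k=\sigma\mid x,\ s_{<k}=a)=\exp\frac{F_{a\sigma}(x)-F_a(x)}{2\lambda_k}.$$
Let $V_k=\nabla F_{s_{\le k}}(x)$ and $\delta_k=V_k-V_{k-1}$. Differentiating (3) shows that, given $x$, the sequence $V_k$ is a martingale. It starts at $V_0=\nabla f_p$ and ends at $V_m=(u_i(s)\tau'(x_i))_i$. In particular, $\|V_m\|\le h$ and $\|\nabla f_p\|\le h$. Differentiation also gives
$$\frac{\partial f_p}{\partial p_s}=\mathbb P(s\mid x),\qquad\nabla\log\mathbb P(s_{\le k}\mid x)=\sum_{j\le k}\frac{\delta_j}{2\lambda_j}, \tag{5}$$
$$\nabla^2f_p=\sum_k\frac{E[\delta_k\delta_k^T\mid x]}{2\lambda_k}+\operatorname{diag}\big(E[u_i(s)\mid x]\,\tau''(x_i)\big). \tag{6}$$

*Step 2: the offsets.* For $\theta\in[0,1]$, let $\Omega_\theta=I+\Sigma+\theta\Delta$ and
$$\Phi(\theta)=\min\Big\{E_{\Omega_\theta}f_p:\ \sum_sp_s=0\Big\}.$$
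The minimum is attained, because $f_p-\max_sp_s$ is bounded uniformly in $x$ and $p$. Until Step 5, fix $\theta$ and a minimizer $p$, and let $x\sim N(0,\Omega_\theta)$.

By (5), the first-order condition says that all leaves have the same unconditional probability. Thus $s$ is uniform on $\{\pm1\}^m$. Consequently $Ew_i^2=h_i^2$ and $Ew_i^4\le3h_i^4$.

The $i$th coordinate of $V_m-w$ is at most $|w_i|$ in absolute value. It vanishes unless $|w_i|>Kh_i$ or $|x_i|>K$, an event of probability at most $3/K^2$. The Cauchy–Schwarz inequality gives
$$E\|V_m-w\|^2\le3h^2/K=\eta^2h^2,\qquad\eta:=1/20. \tag{7}$$

*Step 3: the signs remain uncertain given $x$.* Put
$$J_k=E\log\big(2^k\,\mathbb P(s_{\le k}\mid x)\big),\qquad b_k=E[s_k\mid x,s_{<k}].$$
Pinsker's inequality gives $Eb_k^2\le2(J_k-J_{k-1})$, where $J_0=0$. Since $s$ is uniform, the law of $x$ given $s_{\le k}$ has density $2^k\mathbb P(s_{\le k}\mid x)$ relative to $N(0,\Omega_\theta)$. By (G3), (5) and the orthogonality of martingale increments,
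$$J_k\le\sum_{j\le k}\frac{E\|\delta_j\|^2}{4\lambda_j^2}.$$
Summing by parts, with $\lambda_{m+1}=0$, we obtain
$$\sum_k\lambda_k^2Eb_k^2\le2\sum_k(\lambda_k^2-\lambda_{k+1}^2)J_k\le\frac12\sum_jE\|\delta_j\|^2\le\frac{h^2}2. \tag{8}$$

Define a seminorm on random vectors by
$$N(Z)^2=\sum_jE\operatorname{Var}\big(\langle v_j,Z\rangle\mid x,s_{<j}\big).$$
It satisfies $N(Z)^2\le E\|Z\|^2$. By (8), $N(w)^2=\sum_j\lambda_j^2(1-Eb_j^2)\ge h^2/2$. Together with (7), this gives
$$N(V_m)\ge(2^{-1/2}-\eta)h. \tag{9}$$

*Step 4: the mean Hessian.* Since $H/\lambda_k\succeq\sum_{j\le k}v_jv_j^T$,
$$\sum_k\frac{E\,\delta_k^TH\delta_k}{2\lambda_k}\ge\frac12\sum_j\sum_{k\ge j}E\langle v_j,\delta_k\rangle^2=\frac12N(V_m)^2.$$
The diagonal term of (6) changes $\langle H,E\nabla^2f_p\rangle$ by at most $(2/K)\sum_ih_iE|w_i|\le\eta^2h^2$.

For the negative part, let $\Pi$ be the orthogonal projection onto the range of $H'$. Since $\Pi w=0$, we have $\Pi\nabla f_p=E[\Pi(V_m-w)\mid x]$. Now (G2) and (7) give $\|\Pi E\nabla^2f_p\|_F\le\eta h$, and hence $|\langle H',E\nabla^2f_p\rangle|\le\eta h^2$. Combining these estimates with (9),
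$$\langle\Delta,E\nabla^2f_p\rangle\ge\Big[\tfrac12(2^{-1/2}-\eta)^2-\eta^2-\eta\Big]h^2\ge\frac{h^2}8. \tag{10}$$

*Step 5: integration.* By (G1) and (G2), the functions $\theta\mapsto E_{\Omega_\theta}f_p$ are Lipschitz uniformly in $p$. Therefore $\Phi$ is Lipschitz. If $p$ is a minimizer at $\theta>0$, then (G1) and (10) give, as $\alpha\downarrow0$,
$$\Phi(\theta-\alpha)\le E_{\Omega_{\theta-\alpha}}f_p\le\Phi(\theta)-\alpha h^2/16+o(\alpha).$$
Hence $\Phi'\ge h^2/16$ almost everywhere. Now let $p$ be a minimizer at $\theta=0$. Then
$$E_{\Omega_1}f_p-E_{\Omega_0}f_p\ge\Phi(1)-\Phi(0)\ge h^2/16\ge\|\Delta\|_F^2/32.$$

Finally, put $f(x)=Ef_p(x+\xi)/(4K^2)$ with $\xi\sim N(0,I)$. The last display is (ii) with $c_0=1/(128K^2)$. Property (i) follows from (4). Property (iii) follows from (G1), (G2) and $\|\nabla f_p\|\le h$, applied along the segment from $I+S$ to $I+S'$. ∎

*Proof of Theorem 1.* (a) For a coupling satisfying (2), Lemma 1 gives
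$$c_0\|\Delta\|_F^2\le E[f(y)-f(x)]\le\sum_i\|\Delta_i\|\,\epsilon_i. \tag{11}$$
The Cauchy–Schwarz inequality yields (1). Applying (1) to the coordinates in $U$ proves (a).

(b) We first split $\Delta$ between its rows and columns, by the fractional form of the orientation argument in [11]. Give each pair $\{i,j\}$ with $i\ne j$ the mass $2\Delta_{ij}^2$, and each singleton $\{i\}$ the mass $\Delta_{ii}^2$. The hypothesis is Hall's condition for distributing each mass among the members of its set so that $i$ receives at most $\epsilon_i^2/\kappa^2$. Such a distribution therefore exists.

Let $\omega_{ij}$ be the fraction of the mass of $\{i,j\}$ sent to $i$, and set $\omega_{ii}=1/2$. The matrix $M_{ij}=\omega_{ij}\Delta_{ij}$ then satisfies $\Delta=M+M^T$ and $\|M_i\|\le\epsilon_i/\kappa$.

Let $\phi_\theta$ be the density of $N(0,\Sigma+\theta\Delta)$. Then
$$\partial_\theta\phi_\theta=\sum_iq_i,\qquad q_i=\partial_i\langle M_i,\nabla\phi_\theta\rangle.$$
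With $Y=(\Sigma+\theta\Delta)^{-1}x$, the ratio $q_i/\phi_\theta$ equals $Y_i\langle M_i,Y\rangle$ minus its mean. Since $\operatorname{Cov}Y\preceq\kappa I$, we get $\int|q_i|\le2\kappa\|M_i\|\le2\epsilon_i$. Moreover, $q_i$ integrates to zero along every line in direction $i$. It follows that every bounded measurable $f$ obeys
$$|E_{\Sigma'}f-E_\Sigma f|\le\sum_i\epsilon_i\operatorname{osc}_i(f). \tag{12}$$

The set $\mathcal C$ of rate vectors for which (2) can be achieved is convex and upward closed. It is also closed, because the couplings form a weakly compact set on which each $\mathbb P(x_i\ne y_i)$ is lower semicontinuous. If $(\epsilon_i)\notin\mathcal C$, separation and a small perturbation give weights $a_i>0$ with
$$\sum_ia_i\epsilon_i<\inf_{\text{couplings}}E\sum_ia_i\mathbf 1\{x_i\ne y_i\}.$$
The cost on the right is a lower semicontinuous metric. By Kantorovich–Rubinstein duality [20, Theorem 1.14], the infimum equals the supremum of $E_{\Sigma'}f-E_\Sigma f$ over functions with $\operatorname{osc}_i(f)\le a_i$ for all $i$. This contradicts (12). ∎

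The experiments in [21] fix the number of misses per vector. If only the average of this number is bounded, a single KP behaves differently from a sum of two.

**Corollary 1.** *Let $1\le k\le d$. Consider the pairs in $\mathcal K_r$ with spectra in $[1/2,1]$ that are confusable at some rates with $\sum_i\epsilon_i\le k$. The supremum of $\|\Sigma'-\Sigma\|_F^2$ over these pairs is of order $\min(k,k^2/d_2)$ if $r=1$, and of order $k$ if $r\ge2$.*

*Proof.* The upper bound $Ck$ follows from (1). For $r=1$, write $\Sigma=A\otimes B$ and $\Sigma'=A'\otimes B'$ with $\operatorname{tr}B=\operatorname{tr}B'=d_2$. Then $A,A'$ have spectra in $[1/2,1]$, we have $\|B'\|\le2$, and
$$\Delta=(A'-A)\otimes B'+A\otimes(B'-B).$$
Taking the partial trace gives $\|A'-A\|_F\le\|\Delta\|_F/\sqrt{d_2}$. The display then gives $\|B'-B\|_F\le6\|\Delta\|_F/\sqrt{d_1}$. Hence every row of $\Delta$ has norm at most $8\|\Delta\|_F/\sqrt{d_2}$, and (11) yields $\|\Delta\|_F^2\le Ck^2/d_2$.

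For the lower bounds, let $P,Q$ be coordinate projections and let $0<\alpha\le1$. By Theorem 1(b), $I$ and $I-\frac\alpha2P\otimes Q$ are confusable at rate $\alpha$ on the support of $P\otimes Q$ and rate zero elsewhere. For $r\ge2$, take $\alpha=1$ and $\operatorname{rank}(P\otimes Q)\in[k/2,k]$. For $r=1$, take $Q=I$, $\operatorname{rank}P=\lceil k/d_2\rceil$ and $\alpha=k/(d_2\operatorname{rank}P)$. ∎

## 4. SE BOUND

We now use the functions of Lemma 1 as tests between candidate matrices. Let $R(\epsilon)$ be the minimax value of $E\|\hat\Sigma-\Sigma_0\|_F^2$ over $\Sigma_0\in\mathcal K_r$ and over mechanisms that miss each variable with probability at most $\epsilon$.

**Theorem 2.** *(a) There is an estimator $\hat\Sigma\in\mathcal K_r$ such that, for every $\Sigma_0\in\mathcal K_r$ and $u>0$, with probability at least $1-e^{-u}$,*
$$\|\hat\Sigma-\Sigma_0\|_F^2\le C\Big(\frac{r(d_1^2+d_2^2)+u}{n}+\sum_{i=1}^d\big(1-W(i,i)\big)^2\Big) \tag{13}$$
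*holds simultaneously for all choices of $\Gamma_1,\dots,\Gamma_n$.*

*(b) For all $n\ge1$ and $\epsilon\in[0,1]$, up to absolute constant factors,*
$$R(\epsilon)\asymp\min\Big\{d,\ \frac{r(d_1^2+d_2^2)}n+\epsilon^2d\Big\}.$$

*Proof.* (a) We use a tournament in the manner of Le Cam and Birgé [3]. Let $\zeta=\sqrt{D/n}$, and let $\mathcal N$ be a maximal $\zeta$-separated subset of $\mathcal K_r$ in Frobenius norm.

By [5, Lemma 3.1], the $n_1\times n_2$ matrices of rank at most $q$ and unit Frobenius norm have an $\alpha$-net of size $(9/\alpha)^{(n_1+n_2+1)q}$ for $0<\alpha<1$. Differences of elements of $\mathcal N$ rearrange to matrices of rank at most $2r$. Discretizing their norm as well, we see that for $L\ge\zeta$, at most $(CL/\zeta)^{CD}$ points of $\mathcal N$ lie within distance $L$ of a given one.

For distinct $S,S'\in\mathcal N$, divide the function of Lemma 1 by $\|S-S'\|_F$. This provides functions $f_{S,S'}=-f_{S',S}$ that are 1-Lipschitz and satisfy
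$$\sum_i\operatorname{osc}_i(f_{S,S'})^2\le1,\qquad E_Sf_{S,S'}-E_{S'}f_{S,S'}\ge c_0\|S-S'\|_F.$$
Say that $S$ *beats* $S'$ if
$$\frac1n\sum_tf_{S,S'}(z_t)\ge\frac12\big(E_Sf_{S,S'}+E_{S'}f_{S,S'}\big).$$
Let $T(S)$ be the largest distance from $S$ to a point that beats it, or zero if there is none. Let $\hat\Sigma$ minimize $T$ over $\mathcal N$. In every pair, at least one point beats the other. Hence $\|\hat\Sigma-S\|_F\le T(S)$ for all $S\in\mathcal N$.

Fix $S\in\mathcal N$ within $\zeta$ of $\Sigma_0$. For $S'\in\mathcal N$ at distance $L$ from $S$, put
$$Z(S')=E_{\Sigma_0}f_{S,S'}-\frac1n\sum_tf_{S,S'}(x_t).$$
Gaussian concentration [4, Ch. 5] gives $\mathbb P(Z(S')>c_0L/4)\le e^{-nc_0^2L^2/32}$. Let $L_0=C_1\sqrt{(D+u)/n}$. If the absolute constant $C_1$ is large enough, then
$$\sum_{j\ge0}(C2^{j+1}L_0/\zeta)^{CD}\exp\big(-nc_0^24^jL_0^2/32\big)\le e^{-u}.$$
So, with probability at least $1-e^{-u}$, every $S'$ at a distance $L\ge L_0$ has $Z(S')\le c_0L/4$. This event does not involve the misses.

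Let $\nu^2=\sum_i(1-W(i,i))^2$. Replacing each $x_t$ by $z_t$ changes the empirical mean of $f_{S,S'}$ by at most
$$\sum_i\operatorname{osc}_i(f_{S,S'})\big(1-W(i,i)\big)\le\nu.$$
Replacing $\Sigma_0$ by $S$ changes its expectation by at most $\zeta$, by Lemma 1(iii). Thus $S'$ can beat $S$ only if $Z(S')\ge c_0L/2-\zeta-\nu$. On the event above, it follows that $T(S)\le\max\{L_0,\,4(\zeta+\nu)/c_0\}$, which proves (13).

(b) The SE of $\hat\Sigma$ never exceeds $d$, and $E\nu^2\le d(\epsilon^2+1/n)\le\epsilon^2d+D/n$. Integrating the tail bound (13) gives the upper bound.

For the lower bound, $I$ and $(1-\epsilon/2)I$ are confusable at rates $\epsilon$ by Theorem 1(b). Hence $R(\epsilon)\ge\epsilon^2d/16$. It remains to show that $R(\epsilon)\ge c\min(d,D/n)$, for which complete data suffice.

Put $b=\lfloor\sqrt r\rfloor$, $p=bd_1$ and $\ell=\lfloor d_2/b\rfloor$. Every $p\times p$ matrix $G$ is a sum of $b^2$ KPs with factor sizes $d_1$ and $b$. If $0\preceq G\preceq I$, then $G\otimes I_\ell$ lies in $\mathcal K_r$ after its second factors are padded with zeros. The data then amount to $n\ell$ samples from $N(0,G)$.

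At least half of all symmetric $p\times p$ sign matrices $X$ satisfy $\|X\|\le C\sqrt p$. For large $p$, greedy selection gives $e^{cp^2}$ such matrices that pairwise differ in at least $cp^2$ entries. Take
$$G=\tfrac12I+\alpha X,\qquad\alpha=c_1\min\{p^{-1/2},(n\ell)^{-1/2}\}.$$
For small $c_1$, the spectra lie in $[1/4,1]$, and the relative entropies between the data laws are at most $Cc_1^2p^2$. Fano's inequality gives
$$R(\epsilon)\ge c\,\ell\alpha^2p^2\ge c\min(\ell p,\ p^2/n).$$
For bounded $p$, the two-point bound applied to $\pm X$ gives the same conclusion. Finally, $\ell p\ge d/2$ and $p^2\ge D/8$. ∎

Theorem 2 shows that, for $n\ge D/d$, the complete-data rate survives arbitrary misses exactly when $\epsilon^2=O(D/(nd))$. For square arrays, this reads $\epsilon=O(\sqrt{r/n})$. The KP structure reduces the sampling term, while the term $\epsilon^2d$ is the same for every $r$.

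The proof of (13) uses neither the positions of the misses nor the zeros that replace them. The bound therefore also holds when the affected entries are overwritten with arbitrary values.

## 5. PAIRWISE ESTIMATORS

The tests in Section 4 use all coordinates jointly. The following example shows that information about pairs of variables is not enough.

**Theorem 3.** *Let $0<\epsilon\le1/4$ and $d_1\ge\epsilon^{-1}\log(4/\epsilon)$. There exist $\Sigma_+,\Sigma_-\in\mathcal K_1$, each with a mechanism that misses every variable with probability at most $\epsilon$, such that*
$$\|\Sigma_+-\Sigma_-\|_F^2\ge\frac{c\,\epsilon d}{\log(4/\epsilon)}$$
*and every pair of observed coordinates, together with its miss indicators, has the same law in both cases.*

*Proof.* Put
$$L^2=4\log(4/\epsilon),\qquad\rho=\frac{\epsilon}{32L^2},\qquad m=\Big\lfloor\frac{\log(4/\epsilon)}{2\epsilon}\Big\rfloor.$$
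Then $2m\le d_1$ and $1/512\le m\rho\le1/256$. We first construct one block of $2m$ variables,
$$x_i=\sqrt\rho\,g+\xi_i,$$
where $g$ and the $\xi_i$ are independent standard normals. Given $g$ and all the $|x_i|$, the signs $s_i$ of the $x_i$ are independent, with means $b_i=\tanh(\sqrt\rho\,g|x_i|)$.

Let $q=16\rho g^2L^2$. If $q\ge1$, erase the whole block. Otherwise, erase every coordinate with $|x_i|>L$. The remaining coordinates have $|b_i|\le\sqrt q/4$. For these, define
$$\beta_i=\begin{cases}b_i\sqrt{(1-q)/q},&i\le m,\\-b_i\sqrt{(1-q)/q},&i>m,\end{cases}$$
so that $|\beta_i|\le1/4$.

With probability $1-q$, erase nothing further. With probability $q$, treat the remaining coordinates independently as follows. If $s_i$ has the sign of $\beta_i$, keep $x_i$ with probability $2|\beta_i|/(1+b_is_i)$, which is at most $2/3$. Erase it in all other cases. Each variable is missing with probability at most $2e^{-L^2/4}+Eq=\epsilon$.

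Let $t_i\in\{-1,0,1\}$ be the sign of the observed value $z_i$. Almost surely, $t_i=0$ exactly when $x_i$ is missing. The conditional mean of $t_i$ is $b_i$ in the first mode and $\beta_i$ in the second. For $i\le m<j$, therefore,
$$E\big[t_it_j\mid g,|x_1|,\dots,|x_{2m}|\big]=(1-q)b_ib_j+q\beta_i\beta_j=0. \tag{14}$$
The left side also vanishes if either coordinate was erased at the outset.

The construction is invariant under $(g,x)\mapsto(-g,-x)$, so $z$ and $-z$ have the same law. With (14), this shows that for $i\le m<j$ the signs of $(z_i,z_j)$ are uniform given any nonzero magnitudes. Hence $(z_i,z_j)$ and $(z_i,-z_j)$ have the same law; when one entry is zero, the overall symmetry already suffices.

For the second case, negate the last $m$ variables and keep the same misses. We have just shown that pairs across the two halves keep their law. Pairs within one half do so by the overall symmetry.

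After scaling the variables by $2^{-1/2}$, the two block covariance matrices are $\frac12(I+\rho v_\pm v_\pm^T)$, where $v_\pm=(\mathbf 1,\pm\mathbf 1)$. They have norm at most one, and their squared distance is $2m^2\rho^2$. Let $A_\pm$ contain $\lfloor d_1/(2m)\rfloor$ such diagonal blocks, padded with $\frac12I$. Put $\Sigma_\pm=A_\pm\otimes I_{d_2}$, and apply the mechanism independently to every block. There are at least $d/(4m)$ blocks, so
$$\|\Sigma_+-\Sigma_-\|_F^2\ge m\rho^2d/2\ge\rho d/1024.\qquad∎$$

Consider any estimator that converges, as $n\to\infty$, to a limit determined by the bivariate laws of the observations. Generalized PRLS with a convergent deterministic tuning sequence is one example. The property is retained if the products are trimmed or replaced by rank correlations, or if the result is projected onto $\{0\preceq\Sigma\preceq I\}$. Such an estimator has the same limit in both cases of Theorem 3, so in one of them its limiting SE is at least $c\epsilon d/\log(4/\epsilon)$. This exceeds the limiting minimax value by a factor of order at least $1/(\epsilon\log(4/\epsilon))$.

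## 6. CONCLUSIONS

For zero-mean Gaussian data with a known bound on the spectral norm, we have found the minimax SE of KP covariance estimation under arbitrary miss mechanisms. A miss rate of $\epsilon$ per variable adds a term of order $\epsilon^2d$ to the complete-data rate. When one factor is large, pairwise methods pay nearly $\epsilon d$ instead. The optimal rate follows from a coupling bound that is sharp for well-conditioned covariance matrices. Our estimator searches an exponentially large net and uses tests with exponentially many leaves. Whether (13) can be attained in polynomial time remains open.
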